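\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\R{\mathcal{R}}
\def\U{\mathcal{U}}
\def\J{\mathcal{J}}
\def\Ex{\mathcal{E}}
\def\bu{\mathbf{u}}
\def\bP{\mathbf{P}}
\def\xN{x^{(N)}}
\def\uN{u^{(N)}}
\def\VMC{V^{\mathrm{MC}}}
\def\Jsoc{\mathcal{J}^{\mathrm{soc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Exact Law Linking Linear-quadratic Mean-field Game, Team and Control through the Fraction of Obedient Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper joins the linear-quadratic mean-field game (MG), team (MT) and control (MC) problems in one family, where $k$ of $N$ agents obey a planner and the others play a Nash equilibrium selected by the planner. The horizon is finite, controls are unconstrained, decentralized and open-loop, diffusions are controlled, and weights may be indefinite. The only solvability hypothesis is that the two Riccati equations of MC have regular solutions. For large $N$ and every $k\ge1$ there is a unique optimal profile. Its cost per agent is approximated by $V(k/N)$, with an error estimate valid for all such $k$, where $V$ is given by a symmetric Riccati equation that never blows up. The value $V(1)$ is that of MC. The limit $V(0+)$ is the least cost of an MG equilibrium, and is infinite exactly when there is none. For nonnegative weights, $V(\theta)\le V(1)/\theta$ whatever the dynamics, coupling, dimension and horizon, and this bound is attained. When an explicit constant of the model is positive, the same function gives the infimal cost of coarse correlated equilibria up to $O(1/N)$.
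\end{abstract}

\section{Introduction}\label{sec1}

The aim of this paper is to determine how the cost of a large population passes from its competitive level to its cooperative level. The first is described by the mean-field game (MG), the second by the mean-field team (MT) and its limit, mean-field-type control (MC). In the linear-quadratic (LQ) setting we show that these are the endpoints of a family of convex problems, indexed by the fraction of agents who obey a planner, and we solve that family.

\subsection{MG problem}

In MG, introduced in \cite{HCM07,LL07}, every agent minimizes its own cost. An LQ equilibrium solves a forward-backward system which is in general not the optimality system of a convex problem. Existence is therefore usually derived from smallness or monotonicity, or from the assumed solvability of a nonsymmetric Riccati equation \cite{BSYY,Graber}. Equilibria can fail to exist even with nonnegative weights \cite[Sec.~7]{Lacker}. Their inefficiency is studied in \cite{CGT,CR}.

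\subsection{MT and MC problems}

In MT all agents minimize the average cost \cite{HCM12,HY}. The limiting MC problem is solved by two symmetric Riccati equations \cite{Yong,Graber}. Huang, Qiu, Wang and Wu \cite{HQWW} compared the three problems in a model with indefinite weights and with controlled individual and common noise. They showed that the mean-field strategy of MT is the optimal control of MC, that the two costs differ by $O(N^{-1/2})$, and that an MG equilibrium costs at least as much as MC. They also suggested solving one problem in place of another. This raises two questions. What exact relation lies behind the inequality? Can the game be recovered from cooperative problems, beyond the special cases in which they coincide?

\subsection{Mixed populations}

Several models lie between MG and MT. In the $p$-partial game of \cite{CDDL}, part of the population keeps the MC control while the rest is selfish. In \cite{DL}, a cooperative group minimizes its own average cost in equilibrium with selfish agents. The method of \cite{MESOB} adds to the social objective a penalty on the gain from deviating. In LQ Stackelberg MG, such as \cite{WXZL}, the leader is a separate major agent.

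Our formulation is taken from Stackelberg routing \cite{KLO}, where a planner directs a fraction $\theta$ of the ordinary users and anticipates the others. On parallel links, Roughgarden \cite{Rough} proved that a cost within the factor $1/\theta$ of the optimum can be induced, and that computing the best strategy is NP-hard. On general networks there is no bound depending on $\theta$ alone \cite{BHS}. We are not aware of an exact solution, or of a model-independent bound, for this problem in MG.

\subsection{Coarse correlated equilibria}

A mediator may also lower the cost, by offering a lottery over recommendations that each agent prefers to accept in advance. The best such lottery is found in \cite{MRS} for symmetric static quadratic games with two players. For LQ MG with no mean field in the dynamics, \cite{CCC} gives a parametrized family of such equilibria which can outperform Nash equilibrium. The recent work \cite{CCT} formulates the search for the best one in a general MG as a linear program.

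\subsection{The analysis outline and comparison}

We use the finite-horizon model and the decentralized open-loop controls of \cite{HQWW}. We assume only what is assumed there for MC, namely (A1)--(A3) below. When the selfish agents have several equilibria, the planner selects one. The contributions are as follows.
\begin{enumerate}
\item For each $\theta\in(0,1)$, the limiting problem with a fraction $\theta$ of obedient agents is solved by a symmetric $2n\times2n$ Riccati equation, where $n$ is the state dimension. This equation has a global solution even when the game has no equilibrium (Theorem~\ref{thm1}).
\item The optimal cost $V(\theta)$ obeys an exact integral law. The limiting game has an equilibrium if and only if $V$ is bounded, and the optimal controls then converge to the cheapest equilibrium as $\theta\downarrow0$ (Theorem~\ref{thm2}). For nonnegative weights the law reads
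\[
V(\theta)=\int_{[0,1]}\frac{\mu(ds)}{\theta+(1-\theta)s}\le\frac{\VMC}{\theta},
\]
where the mass of $\mu$ is the MC value $\VMC$. Every finitely supported $\mu$ occurs, so the bound is sharp (Theorem~\ref{thm3}).
\item For large $N$, the law describes the $N$-agent system, with exact best responses, for every number $k\ge1$ of obedient agents. The error is $O((Nk)^{-1/2})$ times $|x_0|^2+V(k/N)-\VMC$, where $x_0$ is the initial state (Theorem~\ref{thm4}). In particular, one obedient agent is enough to make an equilibrium of the others exist.
\item If a constant $\kappa$ of the model is positive, the infimal cost of a coarse correlated equilibrium is $V(\kappa/(1+\kappa))+O(1/N)$. If $\kappa\le0$, mediation cannot asymptotically beat the cheapest MG equilibrium (Theorem~\ref{thm5}).
\end{enumerate}

Section~\ref{sec2} formulates the problems. Section~\ref{sec3} proves the relations among them and solves an example. Section~\ref{sec4} concludes.

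\medskip\noindent\emph{\textbf{Notation}}: $|\cdot|$ is the Euclidean norm, $|x|_S^2=x^\top Sx$, and $\|\cdot\|$ is an $L^2$ or operator norm. $S\gg0$ means $S\ge\epsilon I$ for some $\epsilon>0$, uniformly in time. Unless stated otherwise, $c$ is a positive constant depending only on the coefficients and the horizon $T$, and it may change from line to line.

The processes $W_0,W_1,\dots,W_N$ are independent scalar Brownian motions. We write $\mathbb F$ for their augmented filtration, $\mathbb F_0$ for that of the common noise $W_0$, and $\mathbb F_i$ for that of $(W_0,W_i)$. For $0\le i\le N$, $\E_i$ is conditional expectation given the terminal $\sigma$-field of $\mathbb F_i$. For square-integrable $\mathbb F$-progressive integrands, $\E_i$ commutes with integration against $dt$, $dW_0$ and $dW_i$, and annihilates integrals against the other $W_j$.

\section{Problem formulation}\label{sec2}

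Agent $i\in\{1,\dots,N\}$ chooses $u_i$ in the space $\U_i=L^2_{\mathbb F_i}(0,T;\mathbb R^d)$ of square-integrable $\mathbb F_i$-progressive processes. Its state starts from $x_i(0)=x_0\in\mathbb R^n$ and satisfies
\begin{equation}\label{state}
\begin{aligned}
dx_i={}&(Ax_i+\bar A\xN+Bu_i+\bar B\uN)dt+(Cx_i+\bar C\xN+Du_i+\bar D\uN)dW_i\\
&+(C_0x_i+\bar C_0\xN+D_0u_i+\bar D_0\uN)dW_0,
\end{aligned}
\end{equation}
where $\xN=\frac1N\sum_jx_j$ and $\uN=\frac1N\sum_ju_j$. For a profile $\bu=(u_1,\dots,u_N)$, the individual and social costs are
\[
\J_i(\bu)=\frac12\E\Big\{\int_0^T\big(|x_i-\Gamma_1\xN|_Q^2+|u_i|_R^2\big)dt+|x_i(T)-\Gamma_2\xN(T)|_G^2\Big\},\qquad
\Jsoc=\frac1N\sum_i\J_i .
\]
We call $u_i$ a \emph{best response} if it minimizes $\J_i(\cdot,\bu_{-i})$ over $\U_i$, where $\bu_{-i}$ lists the other controls.

\medskip\noindent(\textbf{MG}): Find $\bu$ such that every $u_i$ is a best response.

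\medskip\noindent(\textbf{MT}): Minimize $\Jsoc$ over all profiles.

\medskip
The mixed population problem has $k$ obedient and $N-k$ selfish agents.

\medskip\noindent(\textbf{MP})$_k$: Minimize $\Jsoc$ over the profiles in which $u_i$ is a best response for every $i>k$.

\medskip
Denote its value by $V_{N,k}$, with $\inf\emptyset=+\infty$. Thus (MP)$_N$ is (MT), and (MP)$_0$ asks for the cheapest solution of (MG).

To state the limiting problems, put $\A=A+\bar A$, and define $\B,\C,\D,\C_0,\D_0$ in the same way. Let $\U=\U_1$, and let $\U^0$ be its subspace of $\mathbb F_0$-progressive controls. A population control $u\in\U$ generates the mean field $(m,w)$ given by
\begin{equation}\label{mean}
w=\E_0u,\qquad dm=(\A m+\B w)dt+(\C_0m+\D_0w)dW_0,\qquad m(0)=x_0.
\end{equation}
An agent using $v\in\U$ in this population has the state
\begin{equation}\label{limit}
\begin{aligned}
dx={}&(Ax+\bar Am+Bv+\bar Bw)dt+(Cx+\bar Cm+Dv+\bar Dw)dW_1\\
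&+(C_0x+\bar C_0m+D_0v+\bar D_0w)dW_0,\qquad x(0)=x_0,
\end{aligned}
\end{equation}
and the cost
\[
J(v,u)=\frac12\E\Big\{\int_0^T\big(|x-\Gamma_1m|_Q^2+|v|_R^2\big)dt+|x(T)-\Gamma_2m(T)|_G^2\Big\}.
\]
When $v=u$, uniqueness for linear equations gives $\E_0x=m$.

\medskip\noindent(\textbf{MC}): Minimize $J(u,u)$ over $\U$. The value is $\VMC$.

\medskip\noindent(\textbf{MG})$^*$: Find $u\in\U$ that minimizes $J(\cdot,u)$. Such a $u$ is an \emph{equilibrium}, with cost $J(u,u)$.

\medskip\noindent(\textbf{MP})$^*_\theta$, $0\le\theta\le1$: Minimize $\theta J(u^o,u)+(1-\theta)J(u^s,u)$ over $u^o,u^s\in\U$, where $u=\theta u^o+(1-\theta)u^s$, subject to $u^s$ minimizing $J(\cdot,u)$. The value is $V(\theta)$.

\medskip
By definition, $V(0)$ is the infimal cost of an equilibrium, and is $+\infty$ if there is none. The coefficients satisfy the following conditions.
\begin{itemize}
\item[(\textbf{A1})] The coefficients in \eqref{state} are deterministic, bounded and measurable on $[0,T]$.
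\item[(\textbf{A2})] So are $Q,R,\Gamma_1$. The matrices $G,\Gamma_2$ are constant, and $Q,R,G$ are symmetric.
\end{itemize}

\section{Relations among (MC), (MG), (MT) and (MP)}\label{sec3}

\subsection{Existing results}

Let $\widehat Q=(I-\Gamma_1)^\top Q(I-\Gamma_1)$ and $\widehat G=(I-\Gamma_2)^\top G(I-\Gamma_2)$. The Riccati equations of (MC) are
\begin{align}
&\dot P_1+P_1A+A^\top P_1+C^\top P_1C+C_0^\top P_1C_0+Q-\Theta_1^\top\R_1\Theta_1=0,&&P_1(T)=G,\tag{RE1}\\
&\dot P_2+P_2\A+\A^\top P_2+\C^\top P_1\C+\C_0^\top P_2\C_0+\widehat Q-\Theta_2^\top\R_2\Theta_2=0,&&P_2(T)=\widehat G,\tag{RE2}
\end{align}
where
\begin{align*}
\R_1&=R+D^\top P_1D+D_0^\top P_1D_0,&\Theta_1&=-\R_1^{-1}(B^\top P_1+D^\top P_1C+D_0^\top P_1C_0),\\
\R_2&=R+\D^\top P_1\D+\D_0^\top P_2\D_0,&\Theta_2&=-\R_2^{-1}(\B^\top P_2+\D^\top P_1\C+\D_0^\top P_2\C_0).
\end{align*}
As in \cite{HQWW}, we assume that they have regular solutions.
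\begin{itemize}
\item[(\textbf{A3})] (RE1) and (RE2) have symmetric solutions on $[0,T]$ with $\R_1,\R_2\gg0$.
\end{itemize}
This is automatic if $Q,G\ge0$ and $R\gg0$ \cite{Yong,Graber}. We recall the usual completion of squares in the form needed later.

On $\mathcal Z=L^2_{\mathbb F}(0,T;\mathbb R^n)\times L^2_{\mathbb F}(0,T;\mathbb R^d)\times L^2(\Omega;\mathbb R^n)$ define the bounded symmetric form
\[
q(z,z')=\E\Big\{\int_0^T\big(\ip{Qz^1}{z'^1}+\ip{Rz^2}{z'^2}\big)dt+\ip{Gz^3}{z'^3}\Big\}.
\]
The \emph{output} $z(v,u)=(x-\Gamma_1m,\,v,\,x(T)-\Gamma_2m(T))$ is a bounded linear function of $(x_0,v,u)$, and $J(v,u)=\frac12q(z(v,u),z(v,u))$. For $h\in\U$ and $\sigma\in L^2_{\mathbb F_0}(0,T;\mathbb R^n)$, let $L(h;\sigma)=(\xi,h,\xi(T))$, where
\begin{equation}\label{xi}
d\xi=(A\xi+Bh)dt+(C\xi+Dh+\sigma)dW_1+(C_0\xi+D_0h)dW_0,\qquad\xi(0)=0.
\end{equation}
Write $Lh=L(h;0)$. Then $z(v,u)=z(u,u)+L(v-u)$.

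\begin{lemma}\label{lem1}
Under (A1)--(A3), $\VMC=\frac12\ip{P_2(0)x_0}{x_0}$. There are bounded operators $H_1,H_2,H_3$ on $\U$, independent of $x_0$, with $H_1,H_2$ self-adjoint and $H_1,H_2\gg0$, and there are $\bar u,\bar g\in\U$, linear in $x_0$, such that
\begin{align}
J(u,u)&=\VMC+\tfrac12\ip{H_2(u-\bar u)}{u-\bar u},\label{J2}\\
J(v,u)&=J(u,u)+\ip{g(u)}{v-u}+\tfrac12\ip{H_1(v-u)}{v-u},\qquad g(u)=\bar g+H_3(u-\bar u).\label{J1}
\end{align}
\end{lemma}

\begin{proof}
Suppose either $\sigma=\sigma'=0$ or $\E_0h=\E_0h'=0$. It\^o's formula for $\ip{P_1\xi}{\xi'}$ gives
\begin{equation}\label{polar}
q\big(L(h;\sigma),L(h';\sigma')\big)=\E\int_0^T\big(\ip{\R_1(h-\Theta_1\xi)}{h'-\Theta_1\xi'}+\ip{P_1\sigma}{\sigma'}\big)dt.
\end{equation}
In the second case the mixed terms, such as $\ip{P_1\sigma}{C\xi'+Dh'}$, have mean zero because $\E_0\xi=\E_0\xi'=0$.

Define $\ip{H_1h}{h'}=q(Lh,Lh')$ and $\ip{g(u)}{h}=q(z(u,u),Lh)$. Then $g$ is affine and the expansion in \eqref{J1} holds. For $\sigma=0$, the map $h\mapsto h-\Theta_1\xi$ has a bounded inverse on $\U$, obtained by solving the closed-loop equation. Hence $H_1\gg0$ by \eqref{polar}.

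Subtracting \eqref{mean} from \eqref{limit} with $v=u$ gives the $q$-orthogonal decomposition
\begin{equation}\label{split}
z(u,u)=\big((I-\Gamma_1)m,\,w,\,(I-\Gamma_2)m(T)\big)+L(u-w;\,\C m+\D w).
\end{equation}
Put $b=w-\Theta_2m$ and $e=u-w-\Theta_1(x-m)$. By \eqref{polar} and It\^o's formula for $\ip{P_2m}{m}$,
\begin{equation}\label{square}
J(u,u)=\tfrac12\ip{P_2(0)x_0}{x_0}+\tfrac12\E\int_0^T\big(|b|_{\R_2}^2+|e|_{\R_1}^2\big)dt.
\end{equation}
Solving the closed-loop equations, first for $m$ and then for $x-m$, shows that $u\mapsto(b,e)$ is an affine homeomorphism from $\U$ onto $\U^0\times(\U^0)^\perp$. This proves \eqref{J2} with $H_2\gg0$, where $\bar u$ corresponds to $b=e=0$. Finally, set $\bar g=g(\bar u)$.
\end{proof}

By \eqref{J1}, the unique minimizer of $J(\cdot,u)$ is $u-H_1^{-1}g(u)$. The gain from deviating to it is
\[
\Ex(u):=J(u,u)-\min_vJ(v,u)=\tfrac12\ip{H_1^{-1}g(u)}{g(u)}.
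\]
Equilibria are the zeros of $g$. The number $\Ex(\bar u)$ is called the price of instability in \cite{CDDL}.

\subsection{Relations of the decentralized strategies}

From now on, $\lambda=(1-\theta)/\theta$. The key observation is that any positive fraction of obedient agents can produce any population control. The extra cost of doing so is exactly proportional to $\Ex$.

\begin{lemma}\label{lem2}
Under (A1)--(A3), for $0<\theta\le1$,
\begin{equation}\label{penalty}
V(\theta)=\min_{u\in\U}\big\{J(u,u)+\lambda\Ex(u)\big\}.
\end{equation}
The minimizer $u_\theta$ is unique, and the unique solution of (MP)$^*_\theta$ is
\begin{equation}\label{pair}
u^o=u_\theta+\lambda H_1^{-1}g(u_\theta),\qquad u^s=u_\theta-H_1^{-1}g(u_\theta).
\end{equation}
\end{lemma}

\begin{proof}
For each $u\in\U$ exactly one feasible pair has average $u$. Indeed, the constraint forces $u^s=u-H_1^{-1}g(u)$, and then $u^o=u+\lambda H_1^{-1}g(u)$. Average \eqref{J1} over the two groups. The linear terms cancel, so the cost is
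\[
J(u,u)+(\theta\lambda^2+1-\theta)\Ex(u)=J(u,u)+\lambda\Ex(u).
\]
This is continuous and uniformly convex in $u$ by \eqref{J2}.
\end{proof}

To solve \eqref{penalty} for $0<\theta<1$, we introduce a zero-sum game driven by $W_0$ alone. Its control is $\alpha=(b,a)\in\U^0\times\U^0$, and its state $X=(m,y)$ satisfies
\begin{equation}\label{X}
dX=(\mathbf AX+\mathbf B\alpha)dt+(\mathbf CX+\mathbf D\alpha)dW_0,\qquad X(0)=(x_0,0),
\end{equation}
where
\begin{align*}
\mathbf A&=\diag(\A+\B\Theta_2,\ A+B\Theta_1),&\mathbf B&=\diag(\B,B),\\
\mathbf C&=\diag(\C_0+\D_0\Theta_2,\ C_0+D_0\Theta_1),&\mathbf D&=\diag(\D_0,D_0).
\end{align*}
With $w=\Theta_2m+b$ and $h^0=\Theta_1y+a$, the payoff is
\begin{align*}
\Upsilon(b,a)&=\tfrac12\E\int_0^T\big(|b|_{\R_2}^2-\lambda^{-1}|a|_{\R_1}^2\big)dt+\ell(b,a),\\
\ell(b,a)&=\E\int_0^T\big(\ip{Q(I-\Gamma_1)m}{y}+\ip{Rw}{h^0}+\ip{P_1(\C m+\D w)}{Cy+Dh^0}\big)dt\\
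&\quad+\E\ip{G(I-\Gamma_2)m(T)}{y(T)}.
\end{align*}
Since $\ell$ is affine in each argument, $\Upsilon$ is uniformly convex in $b$ and uniformly concave in $a$.

\begin{lemma}\label{lem3}
Let (A1)--(A3) hold and $0<\theta<1$. If $u$ has the coordinates $(b,e)$ of \eqref{square}, then
\begin{equation}\label{minmax}
J(u,u)+\lambda\Ex(u)=\VMC+\frac{1+\lambda}2\E\int_0^T|e|_{\R_1}^2dt+\max_{a\in\U^0}\Upsilon(b,a).
\end{equation}
If $e=0$ and $a$ is the maximizer, then $h=\lambda H_1^{-1}g(u)$ satisfies $h=\Theta_1\xi+a$, with $\xi$ given by \eqref{xi} for $\sigma=0$.
\end{lemma}

\begin{proof}
We have
\[
\lambda\Ex(u)=\max_{h\in\U}\Big\{\ip{g(u)}h-\frac1{2\lambda}\ip{H_1h}h\Big\},
\]
with unique maximizer $\lambda H_1^{-1}g(u)$. Parametrize $h$ by $h-\Theta_1\xi=a+a'$, where $a\in\U^0$ and $\E_0a'=0$. Then $\E_0\xi=y$, $\E_0h=h^0$, and
\[
Lh=(y,h^0,y(T))+L(h-h^0;\,Cy+Dh^0).
\]
Pair this with \eqref{split}. Terms measurable with respect to $W_0$ are $q$-orthogonal to terms annihilated by $\E_0$. Hence \eqref{polar} gives
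\[
\ip{g(u)}h=\ell(b,a)+\E\int_0^T\ip{\R_1e}{a'}dt,\qquad
\ip{H_1h}h=\E\int_0^T\big(|a|_{\R_1}^2+|a'|_{\R_1}^2\big)dt.
\]
The maximum over $a'$ is at $a'=\lambda e$. Adding \eqref{square} proves both claims.
\end{proof}

Set $C_\Theta=C+D\Theta_1$, $\C_\Theta=\C+\D\Theta_2$, and
\begin{align*}
F_{11}&=Q(I-\Gamma_1)+\Theta_1^\top R\Theta_2+C_\Theta^\top P_1\C_\Theta,&F_{12}&=\Theta_1^\top R+C_\Theta^\top P_1\D,\\
F_{21}&=R\Theta_2+D^\top P_1\C_\Theta,&F_{22}&=R+D^\top P_1\D.
\end{align*}
Then $\Upsilon=\frac12\E\{\int_0^T(|X|_{\mathbf Q}^2+2\ip{\mathbf SX}\alpha+|\alpha|_{\mathbf R}^2)dt+|X(T)|_{\mathbf G}^2\}$, where
\begin{align*}
\mathbf Q&=\begin{pmatrix}0&F_{11}^\top\\F_{11}&0\end{pmatrix},&
\mathbf S&=\begin{pmatrix}0&F_{12}^\top\\F_{21}&0\end{pmatrix},\\
\mathbf R&=\begin{pmatrix}\R_2&F_{22}^\top\\F_{22}&-\lambda^{-1}\R_1\end{pmatrix},&
\mathbf G&=\begin{pmatrix}0&(I-\Gamma_2)^\top G\\G(I-\Gamma_2)&0\end{pmatrix}.
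\end{align*}
The associated symmetric Riccati equation is
\begin{equation}\tag{RE$_\theta$}
\left\{\begin{aligned}
&\dot\bP+\bP\mathbf A+\mathbf A^\top\bP+\mathbf C^\top\bP\mathbf C+\mathbf Q-\mathbf K^\top\mathbf M\mathbf K=0,\qquad\bP(T)=\mathbf G,\\
&\mathbf M=\mathbf R+\mathbf D^\top\bP\mathbf D,\qquad
\mathbf K=-\mathbf M^{-1}(\mathbf B^\top\bP+\mathbf D^\top\bP\mathbf C+\mathbf S).
\end{aligned}\right.
\end{equation}
That uniform convexity-concavity yields Riccati solvability is due to Sun \cite{Sun}. The present structure allows a short direct proof. We write $\bP_{jl}$ and $\mathbf M_{jl}$ for blocks, and $\mathbf K_1,\mathbf K_2$ for the block rows of $\mathbf K$.

\begin{lemma}\label{lem4}
Under (A1)--(A3), for $0<\theta<1$, (RE$_\theta$) has a unique solution $\bP^\theta$ on $[0,T]$ with $\bP^\theta_{11}\ge0\ge\bP^\theta_{22}$. The gain $\mathbf K$ is bounded. The control $\alpha^*$ generated by $\alpha=\mathbf KX$ in \eqref{X} is a saddle point of $\Upsilon$, with value $\frac12\ip{\bP^\theta_{11}(0)x_0}{x_0}$.
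\end{lemma}

\begin{proof}
Constants in this proof may depend on $\theta$. Let $O$ be the open set of symmetric matrices with $\bP_{11}>-\epsilon I$ and $\bP_{22}<\epsilon I$. For small $\epsilon>0$ there is $c_1>0$ such that $\mathbf M_{11}\ge c_1I$ and $\mathbf M_{22}\le-c_1I$ on $O$. Then
\[
\ip{\mathbf M(b,a)}{(b,-a)}\ge c_1(|b|^2+|a|^2),
\]
so $\|\mathbf M^{-1}\|\le1/c_1$. The equation is therefore locally Lipschitz on $O$, uniformly in time. Since $\mathbf G\in O$, it has a unique maximal backward solution in $O$.

Let $t$ lie in the interval of existence, and start the game at time $t$ from $\chi\in\mathbb R^{2n}$. It\^o's formula gives, for every control,
\begin{equation}\label{verify}
\Upsilon=\tfrac12\ip{\bP(t)\chi}\chi+\tfrac12\E\int_t^T|\alpha-\mathbf KX|_{\mathbf M}^2\,ds.
\end{equation}
Also $|\ell(b,a)|\le c(|\chi|+\|b\|)(|\chi|+\|a\|)$, with $c$ independent of $t$.

Take $a=0$ and $b=\mathbf K_1X$. Since $\mathbf M_{22}\le0$, \eqref{verify} yields
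\[
\tfrac12\ip{\bP(t)\chi}\chi\ge\Upsilon\ge c^{-1}\|b\|^2-c|\chi|(|\chi|+\|b\|)\ge-c'|\chi|^2.
\]
If the second component of $\chi$ is zero, then $y=0$ and $\ell=0$. Hence $\bP_{11}(t)\ge0$. In the same way, the choice $b=0$, $a=\mathbf K_2X$ gives $\frac12\ip{\bP(t)\chi}\chi\le c'|\chi|^2$ and $\bP_{22}(t)\le0$. The solution thus stays in a compact subset of $O$ and extends to $[0,T]$.

Now take $t=0$ and $\chi=(x_0,0)$. The process $\alpha-\mathbf KX$ is a continuous affine function of $\alpha$ which vanishes at $\alpha^*$. By \eqref{verify}, $\alpha^*$ is a critical point of $\Upsilon$ with the stated value. By convexity-concavity it is a saddle point.
\end{proof}

\begin{theorem}\label{thm1}
Under (A1)--(A3), for $0<\theta<1$,
\[
V(\theta)=\tfrac12\ip{(P_2(0)+\bP^\theta_{11}(0))x_0}{x_0}.
\]
Let $X=(m,y)$ solve \eqref{X} with $(b,a)=\mathbf KX$. The optimal obedient and selfish controls are
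\begin{align*}
u^o&=\Theta_1(x^o-m)+\Theta_2m+b+a,\\
u^s&=\Theta_1(x^s-m)+\Theta_2m+b-\frac\theta{1-\theta}\,a,
\end{align*}
where $x^o,x^s$ are the corresponding states \eqref{limit}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem4}, \eqref{minmax} is minimized by $e=0$ and the saddle component $b$. This gives the value, and $u_\theta=\Theta_1(x-m)+\Theta_2m+b$. By \eqref{pair} and Lemma~\ref{lem3}, $u^o=u_\theta+h$ and $u^s=u_\theta-h/\lambda$ with $h=\Theta_1\xi+a$. The states are $x^o=x+\xi$ and $x^s=x-\xi/\lambda$. Substitution gives the formulas.
\end{proof}

\begin{remark}
In the limiting model the planner need not select among equilibria if obedient agents can react to the mean control of the others. Let them play $u^o-\lambda\E_0(v-u^s)$ when the selfish agents play $v$. The mean field is then that of $u_\theta$ for every $v$, so $v=u^s$ is the only equilibrium response.
\end{remark}

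\subsection{Relations of the value functions}

\begin{theorem}\label{thm2}
Under (A1)--(A3), there is a compactly supported positive measure $\nu$ on $[0,\infty)$, of mass $\Ex(\bar u)$, such that
\begin{equation}\label{law}
V(\theta)=\VMC+\int\frac{1-\theta}{\theta+(1-\theta)s}\,\nu(ds),\qquad0\le\theta\le1,
\end{equation}
where $1/0=+\infty$. In particular, $V$ is nonincreasing and continuous from $[0,1]$ to $(-\infty,+\infty]$.

Problem (MG)$^*$ has an equilibrium from $x_0$ if and only if
\begin{equation}\label{criterion}
\sup_{0<\theta<1}\ip{\bP^\theta_{11}(0)x_0}{x_0}<\infty.
\end{equation}
In that case there is a unique cheapest equilibrium $\breve u$, and $u_\theta\to\breve u$ in $\U$ and $\lambda\Ex(u_\theta)\to0$ as $\theta\downarrow0$.
\end{theorem}

\begin{proof}
Put
\[
K=H_1^{-1/2}H_3H_2^{-1/2},\qquad f=H_1^{-1/2}\bar g,\qquad\phi=H_2^{1/2}(u-\bar u).
\]
Equilibria are the solutions of $f+K\phi=0$, and they cost $\VMC+\frac12\|\phi\|^2$. For $\theta>0$, \eqref{penalty} becomes
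\[
V(\theta)-\VMC=\tfrac12\min_\phi\big\{\|\phi\|^2+\lambda\|f+K\phi\|^2\big\}=\tfrac12\ip{\lambda(I+\lambda KK^*)^{-1}f}f,
\]
with minimizer $\phi_\theta=-\lambda K^*(I+\lambda KK^*)^{-1}f$. Let $\nu$ be one half of the spectral measure of $KK^*$ at $f$. Its mass is $\frac12\|f\|^2=\Ex(\bar u)$, and \eqref{law} holds for $\theta>0$.

Testing \eqref{penalty} with equilibria gives $V(0+)\le V(0)$. Suppose $V(0+)<\infty$. Then $\phi_\theta$ is bounded and $f+K\phi_\theta\to0$. If $\phi$ is its weak limit along a sequence $\theta\downarrow0$, then $f+K\phi=0$, and along that sequence
\[
V(0)-\VMC\le\tfrac12\|\phi\|^2\le\liminf\tfrac12\|\phi_\theta\|^2\le\limsup\tfrac12\|\phi_\theta\|^2\le V(0+)-\VMC.
\]
All these quantities are therefore equal. So $\phi$ is the unique solution of least norm, $\phi_\theta\to\phi$ strongly, and the penalty term tends to zero.

Thus $V(0+)=V(0)$ in all cases, and monotone convergence gives \eqref{law} at $\theta=0$. Finally, $V(0)<\infty$ exactly when an equilibrium exists, so Theorem~\ref{thm1} gives \eqref{criterion}.
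\end{proof}

The passage $\theta\downarrow0$ is the classical argument for Tikhonov regularization \cite{EHN}, with the ratio of obedient to selfish agents as the parameter. A related perturbation tests open-loop solvability of LQ control problems in \cite{SLY}. For nonnegative weights, the geometry of a pair of subspaces (cf.\ \cite{Halmos}) gives more.

\begin{theorem}\label{thm3}
Let (A1)--(A3) hold with $Q,R,G\ge0$. There is a positive measure $\mu$ on $[0,1]$, of mass $\VMC$, such that
\begin{equation}\label{lawplus}
V(\theta)=\int\frac{\mu(ds)}{\theta+(1-\theta)s},\qquad0\le\theta\le1.
\end{equation}
Hence $V(\theta)\le\VMC/\theta$ for $\theta>0$. More precisely, if $\VMC>0$, then $\gamma=\Ex(\bar u)/\VMC$ lies in $[0,1]$ and
\begin{equation}\label{bounds}
\frac1{1-(1-\theta)\gamma}\le\frac{V(\theta)}{\VMC}\le1+\frac{1-\theta}\theta\,\gamma\le\frac1\theta,\qquad0<\theta\le1.
\end{equation}
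Conversely, every finitely supported positive measure on $[0,1]$ occurs in \eqref{lawplus} for some model satisfying these hypotheses. Each inequality in \eqref{bounds} is attained.
\end{theorem}

\begin{proof}
Now $q\ge0$. Let $\mathcal H$ be the Hilbert space obtained from $(\mathcal Z,q)$ by factoring out null vectors and completing. Write $z(u,u)=\eta+L_2(u-\bar u)$, where $\eta=z(\bar u,\bar u)$ and $L_2$ is linear. By \eqref{J2}, with adjoints taken in $\mathcal H$,
\[
\|\eta\|_{\mathcal H}^2=2\VMC,\qquad L_2^*\eta=0,\qquad L_2^*L_2=H_2.
\]
So $U_1=LH_1^{-1/2}$ and $U_2=L_2H_2^{-1/2}$ are isometries into $\mathcal H$. Since $g(u)=L^*z(u,u)$, we have $K=U_1^*U_2$ and $f=U_1^*\eta$. The contraction $\Psi=(I-U_2U_2^*)U_1$ therefore satisfies
\[
KK^*=I-\Psi^*\Psi,\qquad f=\Psi^*\eta.
\]
Let $\mu$ be one half of the spectral measure of $I-\Psi\Psi^*$ at $\eta$. It is supported in $[0,1]$ and has mass $\VMC$. For every polynomial $p$,
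\[
\ip{p(I-\Psi^*\Psi)\Psi^*\eta}{\Psi^*\eta}=\ip{\Psi\Psi^*p(I-\Psi\Psi^*)\eta}\eta,
\]
so $\nu(ds)=(1-s)\mu(ds)$. Substitution in \eqref{law} gives \eqref{lawplus}.

The probability measure $\mu/\VMC$ has mean $1-\gamma$. The lower bound in \eqref{bounds} is Jensen's inequality, with equality for $\delta_{1-\gamma}$. The middle bound replaces the convex integrand by its chord, with equality for $\gamma\delta_0+(1-\gamma)\delta_1$. The last is an equality for $\gamma=1$.

For the converse, take $n=d=1$, $T=1$, $B=\beta$, $R=G=1$, $\Gamma_2=2$, and all other coefficients zero. With $Yh=\beta\int_0^1h\,dt$,
\begin{equation}\label{ex}
J(v,u)=\tfrac12\|v\|^2+\tfrac12\E|Yv-2\E_0Yu-x_0|^2.
\end{equation}
Since $I-2\E_0$ is an isometry, $H_1=H_2=I+Y^*Y$ and $H_3=H_3^*=I+Y^*(I-2\E_0)Y$. Constant controls are eigenvectors, with eigenvalues $1+\beta^2$ and $1-\beta^2$ respectively. Moreover,
\[
\bar u=-\frac{\beta x_0}{1+\beta^2},\qquad\bar g=-\frac{2\beta x_0}{1+\beta^2},\qquad\VMC=\frac{x_0^2}{2(1+\beta^2)}.
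\]
Hence $\nu=(1-s_\beta)\VMC\delta_{s_\beta}$ with $s_\beta=(1-\beta^2)^2/(1+\beta^2)^2$. So \eqref{lawplus} holds with $\mu=\VMC\delta_{s_\beta}$. As $\beta$ runs over $[0,1]$, so does $s_\beta$, and $x_0$ adjusts the mass. Direct sums of these models give all finitely supported measures.
\end{proof}

Letting $\theta\downarrow0$ in \eqref{bounds} shows that every equilibrium costs at least $\VMC/(1-\gamma)$. This quantifies the inequality between MG and MC in \cite{HQWW}.

We return to $N$ agents. Identify each $\U_i$ isometrically with $\U$ by substituting $W_1$ for $W_i$. For a profile $\bu\in\U^N$ put
\[
\hat u=\frac1N\sum_iu_i\in\U,\qquad\|\bu\|^2=\frac1N\sum_i\|u_i\|^2,\qquad\rho=\rho(\bu)=|x_0|+\|\bu\|.
\]
Here $\hat u$ averages the strategies as functions of the noise. It differs from the process $\uN$, but $\E_0\hat u=\E_0\uN$. By \eqref{J1},
\begin{equation}\label{Phi}
\Phi(\bu):=\frac1N\sum_iJ(u_i,\hat u)=J(\hat u,\hat u)+\frac1{2N}\sum_i\ip{H_1(u_i-\hat u)}{u_i-\hat u}.
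\end{equation}
As $\J_i$ is quadratic, we may write
\[
\J_i(u_i+h,\bu_{-i})=\J_i(\bu)+\ip{g_i(\bu)}h+\tfrac12\ip{H^Nh}h,
\]
where $g_i$ is linear in $(x_0,\bu)$ and, by symmetry, $H^N$ does not depend on $i$. The limiting counterpart of $g_i$ is $g_i'(\bu)=g(\hat u)+H_1(u_i-\hat u)$.

The usual error $N^{-1/2}$ would not suffice for a single obedient agent. The next lemma obtains $N^{-1}$ from the orthogonality of Hoeffding projections.

\begin{lemma}\label{lem5}
Under (A1)--(A3), for all $N$, $x_0$ and $\bu$,
\begin{equation}\label{est}
|\Jsoc(\bu)-\Phi(\bu)|\le\frac{c\rho^2}N,\qquad\|H^N-H_1\|\le\frac cN,\qquad
\frac1N\sum_i\|g_i(\bu)-g_i'(\bu)\|^2\le\frac{c\rho^2}{N^2}.
\end{equation}
\end{lemma}

\begin{proof}
Firstly, we estimate the fluctuations. Let $(m,w)$ be the mean field of $\hat u$, and put $\delta m=\xN-m$ and $\delta w=\uN-w$. The processes $u_i-\E_0u_i$ are independent and centered given $W_0$, so $\E_0\delta w=0$ and $\|\delta w\|^2\le\rho^2/N$. Gronwall's inequality gives $\sup_t\frac1N\sum_i\E|x_i(t)|^2\le c\rho^2$. If $\sigma_i$ is the coefficient of $dW_i$ in \eqref{state}, then $\sum_i\|\sigma_i\|^2\le cN\rho^2$, and
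\[
d\,\delta m=(\A\delta m+\B\delta w)dt+(\C_0\delta m+\D_0\delta w)dW_0+\frac1N\sum_i\sigma_idW_i,\qquad\delta m(0)=0.
\]
It follows that $\E_0\delta m=0$ and $\sup_t\E|\delta m(t)|^2\le c\rho^2/N$.

Secondly, we compare outputs. Let $x_i'$ solve \eqref{limit} with control $u_i$, noise $W_i$ and mean field $(m,w)$. Its output $z_i'$ is a $(W_0,W_i)$-measurable copy of $z(u_i,\hat u)$, and $\frac1N\sum_i\|z_i'\|^2\le c\rho^2$. The difference $r_i=x_i-x_i'$ starts at zero and solves
\[
dr_i=(Ar_i+\bar A\delta m+\bar B\delta w)dt+(Cr_i+\bar C\delta m+\bar D\delta w)dW_i+(C_0r_i+\bar C_0\delta m+\bar D_0\delta w)dW_0.
\]
The process $\E_ir_i$ solves the same equation with inputs $\E_i\delta m$ and $\E_i\delta w$. We have $\J_i=\frac12q(z_i,z_i)$, where
\[
z_i=z_i'+\zeta_i,\qquad\zeta_i=\big(r_i-\Gamma_1\delta m,\ 0,\ r_i(T)-\Gamma_2\delta m(T)\big).
\]
The orthogonal projections $\E_i-\E_0$, $1\le i\le N$, have mutually orthogonal ranges. Hence $\sum_i\E|\E_iZ|^2\le\E|Z|^2$ whenever $\E_0Z=0$. Apply this to $\delta m(t)$ and $\delta w(t)$, and use the standard estimate for linear equations. We obtain
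\begin{equation}\label{zeta}
\max_i\|\zeta_i\|^2\le\frac{c\rho^2}N,\qquad\frac1N\sum_i\|\E_i\zeta_i\|^2\le\frac{c\rho^2}{N^2}.
\end{equation}
The weights are deterministic, so
\[
\J_i(\bu)-J(u_i,\hat u)=q(z_i',\E_i\zeta_i)+\tfrac12q(\zeta_i,\zeta_i).
\]
Averaging and applying the Cauchy--Schwarz inequality proves the first estimate.

Thirdly, we treat deviations. Adding $h$ to $u_i$ changes $z_i$ by a linear term $L_i^Nh$. Let $L_i$ be the copy of $L$ driven by $W_i$. Apply \eqref{zeta} with $x_0=0$ to the profile whose only nonzero entry is $h$, in place $i$. For this profile $\rho=\|h\|/\sqrt N$ and $\hat u=h/N$, and $z(h,h/N)=Lh+z(0,h/N)$. Therefore
\[
\|L_i^Nh-L_ih\|\le c\|h\|/N.
\]
Since $\ip{H^Nh}h=q(L_i^Nh,L_i^Nh)$, the second estimate follows. Finally, for general $x_0$ and $\bu$,
\[
\ip{g_i(\bu)}h=q(z_i,L_i^Nh)=q(z_i',L_ih)+q(\E_i\zeta_i,L_ih)+q\big(z_i,(L_i^N-L_i)h\big).
\]
The first term on the right is $\ip{g_i'(\bu)}h$. Thus $\|g_i-g_i'\|\le c(\|\E_i\zeta_i\|+\|z_i\|/N)$, and \eqref{zeta} gives the third estimate.
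\end{proof}

By \eqref{J2} and \eqref{Phi}, $\Phi-\VMC$ is a quadratic form in $\bu-(\bar u,\dots,\bar u)$ which is bounded and coercive uniformly in $N$. Combine this with Lemma~\ref{lem5}, applied also with $x_0=0$. For all $N$ beyond some $N_0$ independent of $x_0$, we get that $H^N\gg0$, that $\Jsoc$ is uniformly convex, and that
\begin{equation}\label{coercive}
\rho^2\le c\big(|x_0|^2+\Phi(\bu)-\VMC\big),\qquad\rho^2\le c\big(|x_0|^2+\Jsoc(\bu)-\VMC\big).
\end{equation}

\begin{theorem}\label{thm4}
Under (A1)--(A3), there are $N_0$ and $c$, independent of $N$, $k$ and $x_0$, with the following property. For $N\ge N_0$ and $1\le k\le N$, (MP)$_k$ has a unique optimal profile $\bu^*$. Let $\theta=k/N$, and let $\bu^\theta$ assign the controls $u^o$ and $u^s$ of \eqref{pair} to the obedient and selfish agents. Then
\begin{equation}\label{finite}
|V_{N,k}-V(\theta)|+\|\bu^*-\bu^\theta\|^2\le\frac c{\sqrt{Nk}}\big(|x_0|^2+V(\theta)-\VMC\big).
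\end{equation}
\end{theorem}

\begin{proof}
Write $\varepsilon=(Nk)^{-1/2}\ge1/N$ and $\Delta=|x_0|^2+V(\theta)-\VMC$. Let $\mathcal G=(g_i)_{i>k}$ and $\mathcal G'=(g_i')_{i>k}$. These are affine maps into $\U^{N-k}$, which we norm by $\|\mathbf f\|^2=\frac1N\sum_{i>k}\|f_i\|^2$. Denote their linear parts by $\mathcal G_0,\mathcal G_0'$ and their zero sets by $\mathcal N,\mathcal N'$. Since $H^N\gg0$, $\mathcal N$ is the feasible set of (MP)$_k$.

On $\mathcal N'$, the value of $\hat u$ determines the selfish controls and the average of the obedient ones. By \eqref{Phi} it is best to make the obedient controls equal. Lemma~\ref{lem2} then shows that $\min_{\mathcal N'}\Phi=V(\theta)$, attained at $\bu^\theta$.

Next we show that $\mathcal N$ and $\mathcal N'$ are close. Define $\Lambda\mathbf f\in\U^N$ by
\[
(\Lambda\mathbf f)_i=H_1^{-1}f_i\quad(i>k),\qquad(\Lambda\mathbf f)_j=-\frac1k\sum_{i>k}H_1^{-1}f_i\quad(j\le k).
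\]
This profile has average zero, so $\mathcal G_0'\Lambda=I$. The Cauchy--Schwarz inequality gives $\|\Lambda\|\le\|H_1^{-1}\|\sqrt{N/k}$. By Lemma~\ref{lem5},
\[
\|\mathcal G_0\Lambda-I\|\le\frac cN\sqrt{N/k}=c\varepsilon.
\]
This is at most $\frac12$ for all $k\ge1$ once $N_0$ is large. For $\bu\in\mathcal N'$ set
\[
\tilde\bu=\bu-\Lambda(\mathcal G_0\Lambda)^{-1}\mathcal G(\bu)\in\mathcal N,
\]
and for $\bu\in\mathcal N$ set $\tilde\bu=\bu-\Lambda\mathcal G'(\bu)\in\mathcal N'$. If $k=N$, simply take $\tilde\bu=\bu$. In each case Lemma~\ref{lem5} gives $\|\tilde\bu-\bu\|\le c\varepsilon\rho(\bu)$. Consequently the four values of $\Phi$ and $\Jsoc$ at $\bu$ and $\tilde\bu$ differ by at most $c\varepsilon\rho(\bu)^2$.

In particular $\mathcal N$ is a nonempty closed affine set, so $\Jsoc$ has a unique minimizer $\bu^*$ on it. By \eqref{coercive}, $\rho(\bu^\theta)^2\le c\Delta$. Correcting $\bu^\theta$ into $\mathcal N$ gives
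\[
V_{N,k}\le V(\theta)+c\varepsilon\Delta.
\]
Then \eqref{coercive} gives $\rho(\bu^*)^2\le c\Delta$. Correct $\bu^*$ into $\mathcal N'$, and use the uniform convexity of $\Phi$ on that set:
\[
V(\theta)+c^{-1}\|\tilde\bu^*-\bu^\theta\|^2\le\Phi(\tilde\bu^*)\le V_{N,k}+c\varepsilon\Delta.
\]
Together with $\|\tilde\bu^*-\bu^*\|^2\le c\varepsilon^2\Delta$, the last two displays prove \eqref{finite}.
\end{proof}

\begin{corollary}
Let (A1)--(A3) hold.
\begin{itemize}
\item[(i)] If $k_N\ge1$ and $k_N/N\to\theta\in[0,1]$, then $V_{N,k_N}\to V(\theta)$. In particular, $V_{N,1}$ stays bounded as $N\to\infty$ if and only if (MG)$^*$ has an equilibrium. In that case the solution of (MP)$_1$ satisfies $\frac1N\sum_i\|u_i^*-\breve u\|^2\to0$.
\item[(ii)] If $Q,R,G\ge0$, $N\ge N_0$ and $1\le k\le N$, then
\[
V_{N,N}\le V_{N,k}\le\frac Nk\Big(V_{N,N}+\frac{c|x_0|^2}{\sqrt{Nk}}\Big).
\]
\end{itemize}
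\end{corollary}

\begin{proof}
By \eqref{finite}, $|x_0|^2+V_{N,k}-\VMC=(1+O(N^{-1/2}))\Delta$ uniformly in $k\ge1$. Also $\|\bu^\theta-(u_\theta,\dots,u_\theta)\|^2\le c\lambda\Ex(u_\theta)$ by \eqref{pair}. Part (i) now follows from \eqref{finite} and Theorem~\ref{thm2}. For (ii), use $V(\theta)\le\VMC/\theta$ and $\VMC\le c|x_0|^2$ in \eqref{finite}. Then apply \eqref{finite} with $k=N$ to replace $\VMC$ by $V_{N,N}$.
\end{proof}

For $k=N$, \eqref{finite} says that the values of (MT) and (MC) differ by $O(1/N)$. A gap of this order between centralized and decentralized team controls is known from \cite{HY}. The point of Theorem~\ref{thm4} is its validity down to $k=1$.

\subsection{Relations with coarse correlated equilibria}

Now all agents are selfish. A mediator draws a profile $\bu\in\U^N$ independently of the Brownian motions. Write $\mathbf E$ for expectation over this lottery, and assume $\mathbf E\|\bu\|^2<\infty$. The lottery is a \emph{coarse correlated equilibrium} (CCE) if
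\[
\mathbf E\J_i(\bu)\le\mathbf E\J_i(v,\bu_{-i})\qquad\text{for all }i\text{ and all }v\in\U_i.
\]
As in \cite{CCC}, deviations are open-loop and do not depend on the outcome of the lottery. Let $V_N^{\rm CCE}$ be the infimum of $\mathbf E\Jsoc(\bu)$ over all CCE. Define
\[
M=H_1-H_3-H_3^*,\qquad\kappa=\sup_{h\ne0}\frac{\ip{Mh}h}{\ip{H_2h}h}<\infty.
\]
By Lemma~\ref{lem1}, $1+\kappa=\sup_{h\ne0}J(0,h)/J(h,h)$ when $x_0=0$. Thus $\kappa>0$ means that some collective action costs a passive agent more than it costs the participants.

\begin{theorem}\label{thm5}
Let (A1)--(A3) hold.
\begin{itemize}
\item[(i)] If $\kappa>0$, then for all large $N$ a CCE exists, and
\[
\Big|V_N^{\rm CCE}-V\Big(\frac\kappa{1+\kappa}\Big)\Big|\le\frac{c|x_0|^2}N.
\]
\item[(ii)] If $\kappa\le0$, then $\liminf_{N\to\infty}V_N^{\rm CCE}\ge V(0)$.
\end{itemize}
\end{theorem}

\begin{proof}
As in \cite{MRS}, only two moments of the lottery matter. Given a lottery, put $u=\mathbf E\hat u$, $h=\hat u-u$ and $v_u=u-H_1^{-1}g(u)$. By Lemma~\ref{lem1},
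\begin{align}
\mathbf EJ(\hat u,\hat u)&=J(u,u)+\tfrac12\mathbf E\ip{H_2h}h,\label{c1}\\
\mathbf E[J(v,\hat u)-J(\hat u,\hat u)]&=\tfrac12\ip{H_1(v-v_u)}{v-v_u}-\Ex(u)+\tfrac12\mathbf E\ip{Mh}h.\label{c2}
\end{align}
The last two estimates in \eqref{est} give
\begin{equation}\label{c3}
\Big|\frac1N\sum_i\mathbf E[\J_i(v,\bu_{-i})-\J_i(\bu)]-\mathbf E[J(v,\hat u)-\Phi(\bu)]\Big|\le\frac cN\big(\|v\|^2+\mathbf E\rho^2\big).
\end{equation}

Firstly, we prove the lower bounds. Fix $\kappa'>0$ with $\kappa'\ge\kappa$, and let constants depend on $\kappa'$. Put $\theta'=\kappa'/(1+\kappa')$, for which $\lambda=1/\kappa'$. For a CCE, take $v=v_u$ in \eqref{c2} and \eqref{c3}. Since $\Phi(\bu)\ge J(\hat u,\hat u)$ and $\|v_u\|^2\le c\mathbf E\rho^2$, we obtain
\[
\Ex(u)\le\frac{\kappa'}2\mathbf E\ip{H_2h}h+\frac cN\mathbf E\rho^2.
\]
By \eqref{est}, \eqref{c1} and \eqref{penalty},
\[
\mathbf E\Jsoc\ge J(u,u)+\frac{\Ex(u)}{\kappa'}-\frac cN\mathbf E\rho^2\ge V(\theta')-\frac cN\mathbf E\rho^2.
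\]
Use \eqref{coercive} to absorb the last term, noting that $V(\theta')-\VMC\le c|x_0|^2$. This gives $\mathbf E\Jsoc\ge V(\theta')-c|x_0|^2/N$. The choice $\kappa'=\kappa$ proves the lower bound in (i). Letting $N\to\infty$ and then $\kappa'\downarrow0$ proves (ii), by Theorem~\ref{thm2}.

Secondly, let $\kappa>0$ and $u=u_\theta$ with $\theta=\kappa/(1+\kappa)$. Choose $h_0$ with $\frac12\ip{H_2h_0}{h_0}=1$ and $\kappa_0:=\frac12\ip{Mh_0}{h_0}\ge\kappa/2$. Let the mediator toss one fair coin and recommend either $u+rh_0$ to everybody or $u-rh_0$ to everybody. Then $\Phi(\bu)=J(\hat u,\hat u)$ and $\rho^2\le c(|x_0|^2+r^2)$. By symmetry all summands in \eqref{c3} are equal.

Since $\|v\|^2\le2\|v-v_u\|^2+c|x_0|^2$ and $H_1\gg0$, \eqref{c2} and \eqref{c3} give, for large $N$ and all $i$ and $v$,
\[
\mathbf E[\J_i(v,\bu_{-i})-\J_i(\bu)]\ge\Big(\kappa_0-\frac cN\Big)r^2-\Ex(u)-\frac{c|x_0|^2}N.
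\]
Choose $r$ so that the right side vanishes. The lottery is then a CCE, and $r^2=\Ex(u)/\kappa_0+O(|x_0|^2/N)$. By \eqref{est} and \eqref{c1}, its cost is $J(u,u)+\Ex(u)/\kappa_0+O(|x_0|^2/N)$. The constants and the threshold for $N$ do not depend on $h_0$. Letting $\kappa_0\to\kappa$ proves the upper bound.
\end{proof}

\subsection{An explicit example}

For the scalar model \eqref{ex}, formula \eqref{lawplus} reads
\begin{equation}\label{exV}
V(\theta)=\tfrac12x_0^2F_\theta(\beta^2),\qquad F_\theta(\tau)=\frac{1+\tau}{(1-\tau)^2+4\theta\tau}.
\end{equation}
Since $\E|\E_0Yh|^2\le\E|Yh|^2\le\beta^2\|h\|^2$, with equality for constant $h$, we also have $1+\kappa=4\beta^2/(1+\beta^2)$.

Take $\beta=1$ and $x_0=2$. Then $V(\theta)=1/\theta$ and $\kappa=1$. The limiting team costs $1$ and the limiting game has no equilibrium. With $k\ge1$ obedient agents the cost is asymptotic to $N/k$. The infimal cost under mediation tends to $2$.

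The choice of the obedient controls matters. Suppose that the obedient agents simply keep $\bar u$. The selfish control must then solve
\[
\bar g+\big(\theta H_1+(1-\theta)H_3\big)(u^s-\bar u)=0.
\]
For $\theta<\frac12$ and $\beta^2=1/(1-2\theta)$, this self-adjoint operator annihilates constants. If $x_0\ne0$, then $\bar g$ is a nonzero constant, so the equation has no solution.

Finally, add common noise. Let $dx_i=u_i\,dt+\sigma\,dW_0$ and $x_i(0)=0$ on $[0,T]$, with the same weights and a constant $\sigma\ne0$. This fits \eqref{state} after adjoining a state coordinate equal to $1$. By Theorem~\ref{thm1} the optimal controls lie in $\U^0$. Write such controls as $u(t)=\E u(t)+\int_0^t\varphi(t,r)dW_0(r)$. By It\^o's isometry, the problem splits over $r$ into deterministic problems on $[r,T]$ with initial state $\sigma$. After rescaling time, each of these is \eqref{ex} with $\beta^2=T-r$. Hence \eqref{exV} gives
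\[
V(\theta)=\frac{\sigma^2}2\int_0^TF_\theta(\tau)\,d\tau.
\]
By Theorem~\ref{thm2}, an equilibrium exists exactly when $T<1$. For $T>1$, the substitution $\tau=1+2\sqrt\theta\,s$ gives $V(\theta)\sim\pi\sigma^2/(2\sqrt\theta)$ as $\theta\downarrow0$. Theorem~\ref{thm4} then yields
\[
V_{N,k}\sim\frac{\pi\sigma^2}2\sqrt{\frac Nk}\qquad\text{whenever }1\le k=o(N).
\]

\section{Conclusion}\label{sec4}

Under the Riccati hypothesis used for (MC) alone, the LQ game and team are joined by one computable function $V$. It decides whether the limiting game has an equilibrium, and it describes large finite populations with any positive number of obedient agents. When $\kappa>0$, it also shows that a mediator is worth a fraction $\kappa/(1+\kappa)$ of obedient agents. For nonnegative weights, a fraction $\theta$ always holds the limiting cost within the sharp factor $1/\theta$ of the optimum.

The proofs use unconstrained controls, since a small obedient group may have to exert a large effort. Control constraints and closed-loop information are not covered.

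\end{document}
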